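# Which utility functions guarantee equilibria in multi-objective normal form games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rădulescu et al. (2020a) exhibited two utility functions and a game with a shared payoff vector that has no Nash equilibrium and no multi-signal correlated equilibrium under scalarised expected returns. We determine which utility functions admit such a game. For smooth monotone utilities on $\mathbb R^d$, every finite game with a shared payoff vector has a Nash equilibrium if and only if every upper contour set that contains a point where the players' trade-offs differ is convex. A weaker condition guarantees multi-signal correlated equilibria, and there are utilities for which these always exist although Nash equilibria do not. For analytic utilities the two guarantees coincide, and hold exactly when the preferences are all convex or all identical. We also characterise the guarantees for Nash, multi-signal and single-signal equilibria when the players receive individual payoff vectors.

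## 1 Introduction

Agents that share an environment often share its outcomes, such as cost, delay and emissions, while valuing them differently. Multi-objective normal form games (MONFGs) model this with vector payoffs and one utility function per agent. Under the scalarised expected returns (SER) criterion, each agent maximises the utility of her expected payoff vector.

Rădulescu et al. (2020a) showed that Nash equilibria (NE) and multi-signal correlated equilibria (CE) can fail to exist under SER. Their example has *team rewards*, meaning that both players receive the same vector, and uses the utilities $x_1^2+x_2^2$ and $x_1x_2$. They asked when equilibria can be expected to exist, how NE and CE are related, and whether single-signal CE always exist. Röpke et al. (2022) later proved that continuous quasiconcave utilities guarantee an NE, and asked which other assumptions do.

We fix the utility functions and ask whether *every* finite game has an equilibrium. Our contributions are as follows.

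1. Our main result is a necessary and sufficient condition for smooth monotone utilities to guarantee an NE in team-reward games, for any number of players and objectives (Theorem 4.2). It is strictly weaker than quasiconcavity, and every utility profile that violates it admits a counterexample.
2. We prove that a weaker condition guarantees multi-signal CE (Theorem 4.3), and we give a necessary condition (Theorem 4.4). An example shows that the NE and CE guarantees differ.
3. For analytic utilities we obtain a dichotomy for both concepts, with $2\times2$ counterexamples (Corollary 4.5). It contains the two non-existence theorems of Rădulescu et al. (2020a).
4. For individual rewards we prove the converse of the theorem of Röpke et al. (2022), even for multi-signal CE and without smoothness or monotonicity (Theorem 4.6).
5. We show that monotone preferences guarantee single-signal CE exactly when they are continuous (Theorem 4.7).

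Section 2 gives the background and Section 3 discusses earlier work. Section 4 contains the results, proofs and examples. Section 5 describes what remains open.

## 2 Background

### 2.1 Multi-Objective Normal-Form Games

Fix $n\ge2$ players, $d\ge2$ objectives and a convex set $X\subseteq\mathbb R^d$. A *utility profile* is a tuple $u=(u_1,\dots,u_n)$ of functions $X\to\mathbb R$. We write $\mathbf 1=(1,\dots,1)$, and $x\gg y$ if $x$ exceeds $y$ in every coordinate.

**Definition 2.1 (MONFG).** A finite MONFG consists of finite non-empty action sets $A_i$ and payoff functions $p_i:\mathcal A\to X$, where $\mathcal A=\prod_iA_i$. It has *team rewards* if $p_1=\dots=p_n=p$.

For a distribution $\sigma$ on $\mathcal A$, let $p_i(\sigma)$ be the expected payoff vector. We identify a mixed-strategy profile $\pi$ with its product distribution.

### 2.2 Equilibria under SER

The following notions are those of Rădulescu et al. (2020a).

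**Definition 2.2 (Nash equilibrium).** A profile $\pi$ is an NE if $u_i(p_i(\pi))\ge u_i(p_i(\pi_i',\pi_{-i}))$ for every $i$ and every mixed strategy $\pi_i'$.

**Definition 2.3 (Multi-signal CE).** A distribution $\sigma$ is a multi-signal CE if, for every $i$ and every modification $\delta_i:A_i\to A_i$,
$$u_i(p_i(\sigma))\ge u_i\big(\mathbb E_\sigma\,p_i(\delta_i(a_i),a_{-i})\big).$$

**Definition 2.4 (Single-signal CE).** A distribution $\sigma$ is a single-signal CE if, for every $i$, every $a_i$ of positive probability and every $a_i'\in A_i$,
$$u_i\big(\mathbb E_\sigma[p_i(a_i,a_{-i})\mid a_i]\big)\ge u_i\big(\mathbb E_\sigma[p_i(a_i',a_{-i})\mid a_i]\big).$$

Every NE is a multi-signal CE, because modifying a product distribution amounts to changing one mixed strategy. Our counterexamples have two active players; all other players are given a single action.

### 2.3 Classical Results

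Besides the theorems of Kakutani and Sard, we use three published results.

**(A)** (Debreu, 1952; Fan, 1952; Glicksberg, 1952.) Suppose the strategy sets of a game are non-empty compact convex subsets of Euclidean spaces, and each payoff is continuous, and quasiconcave in the player's own strategy. Then the game has an equilibrium.

**(B)** (Browder, 1968; Halpern, 1970.) Let $T\subset\mathbb R^d$ be non-empty, compact and convex. Let $\Phi:T\rightrightarrows\mathbb R^d$ be upper semicontinuous with non-empty compact convex values. Suppose that for each $x\in T$ there are $y\in\Phi(x)$ and $\theta>0$ with $x+\theta(y-x)\in T$. Then $x\in\Phi(x)$ for some $x\in T$.

**(C)** (Crouzeix, 1980; Otani, 1983.) A $C^2$ function $f$ with nowhere vanishing gradient on an open convex set is quasiconcave if and only if $h^\top\nabla^2f(x)h\le0$ whenever $h\cdot\nabla f(x)=0$.

## 3 Related Work

Shapley (1959) related equilibria of games with vector payoffs to those of linearly weighted games. We use such weighted games too, with weights given by the utility gradients. The team-reward, individual-utility setting is one of the classes in the survey of Rădulescu et al. (2020b).

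The closest successor to Rădulescu et al. (2020a) is Röpke et al. (2022). They derive existence for continuous quasiconcave utilities from (A), and give a counterexample with strictly convex utilities. Röpke et al. (2023) relate MONFGs to continuous games, and restore existence by allowing mixtures of mixed strategies. These results give sufficient conditions and particular counterexamples. To our knowledge, the utility profiles that guarantee existence have not been characterised.

Non-existence also arises for players who do not maximise expected utility (Crawford, 1990; Fiat and Papadimitriou, 2010). As is common in that literature, our smaller counterexamples are variants of matching pennies. Existence returns when a player need not evaluate her own randomisation, as in Crawford's equilibrium in beliefs; see also Brautbar et al. (2010) and Liang et al. (2026). The existence half of Theorem 4.7 is this familiar argument.

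Two further ingredients are borrowed. A common maximiser is an equilibrium, as in potential games (Monderer and Shapley, 1996). A quadratic penalty that makes one player imitate another is a standard way to encode a fixed-point problem in a game (see e.g. Babichenko, 2016).

## 4 Existence of Equilibria in MONFGs

Section 4.1 introduces the properties of utility profiles that govern existence. Section 4.2 proves the results, and Section 4.3 gives two separating examples.

### 4.1 Definitions

A profile *guarantees* a type of equilibrium in a class of games if every finite game in the class has one. The *upper contour sets* and *level sets* of player $i$ are
$$U_i(c)=\{x:u_i(x)\ge c\},\qquad L_i(x)=\{x':u_i(x')=u_i(x)\}.$$
The function $u_i$ is quasiconcave if all the sets $U_i(c)$ are convex.

**Definition 4.1 (Regular utility).** For open $X$, a utility $u_i$ is *regular* if it is $C^1$ and its gradient is everywhere non-negative and non-zero. Its *local weight vector* is
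$$w_i(x)=\frac{\nabla u_i(x)}{\mathbf 1\cdot\nabla u_i(x)}.$$

**Definition 4.2 (Conflict set).** The *conflict set* of a regular profile is the open set
$$\mathcal C=\{x:w_i(x)\ne w_j(x)\text{ for some }i,j\}.$$

**Definition 4.3 (Valley).** For $z_0\ne z_1$ put $z_s=(1-s)z_0+sz_1$. The segment $[z_0,z_1]$ is a *valley* of $u_i$ at level $c$ if $u_i(z_0)=u_i(z_1)=c>u_i(z_s)$ for all $0<s<1$.

A continuous $u_i$ that is not quasiconcave on a convex set has a valley there. Indeed, take a segment with $u_i\ge c$ at both ends and $u_i<c$ somewhere. The closure of any component of $\{u_i<c\}$ in this segment is a valley.

### 4.2 Theoretical Considerations

We first show that a level set without conflict is shared by all the players.

**Lemma 4.1.** *Let $u$ be a regular profile on $\mathbb R^d$.*

1. *For $x\in\mathbb R^d$ and $c$ in the open interval $u_i(\mathbb R^d)$, the line $x+\mathbb R\mathbf 1$ contains exactly one point $P_i(x,c)$ at which $u_i=c$. The map $P_i$ is $C^1$.*
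2. *If $L_i(x)\cap\mathcal C=\emptyset$, then for every $j$ the functions $u_j-u_j(x)$ and $u_i-u_i(x)$ have the same sign everywhere.*

*Proof.* (1) The function $t\mapsto u_i(x+t\mathbf 1)$ has positive derivative. For any $x'$, the line contains points above $x'$ and points below $x'$ in all coordinates, so this function takes the value $u_i(x')$. The implicit function theorem gives smoothness.

(2) For $x'\in L_i(x)$, the $C^1$ curve $r\mapsto P_i((1-r)x+rx',u_i(x))$ joins $x$ to $x'$ within $L_i(x)$. Its velocity is orthogonal to $w_i=w_j$, so $u_j(x')=u_j(x)$. Every point of $\mathbb R^d$ has the form $x'+t\mathbf 1$ with $x'\in L_i(x)$, and there both functions have the sign of $t$. ∎

#### Nash equilibria with team rewards

**Theorem 4.2.** *A regular profile on $\mathbb R^d$ guarantees an NE in team-reward games if and only if every upper contour set $U_i(c)$ that meets $\mathcal C$ is convex.*

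Thus non-convexity is harmless if it occurs only above all conflict. Any non-convexity below a conflict point yields a game without an NE, however slight the two are and however far apart they lie.

In the game we construct, both players choose points of a disc and are penalised for choosing different ones. Payoffs improve towards the rim, where the conflict makes the players chase each other around the circle. This leaves the centre as the only resting point. An outside option destabilises the centre, and a valley prevents player 1 from mixing that option with play in the disc.

*Proof.* **Sufficiency.** Let $Z$ be the compact set of payoffs $p(\pi)$ of mixed profiles, and let $x^i$ maximise $u_i$ on $Z$.

If $L_i(x^i)$ misses $\mathcal C$ for some $i$, then $x^i$ maximises every $u_j$ on $Z$ by Lemma 4.1. Any profile with payoff $x^i$ is then an NE.

Otherwise, for every $i$ and every $c\le u_i(x^i)$, the set $U_i(c)$ meets $\mathcal C$ and so is convex. For larger $c$ it misses $Z$. Since $p(\pi)$ is affine in $\pi_i$, the function $u_i(p(\pi))$ is quasiconcave in $\pi_i$, and (A) gives an NE.

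**Necessity.** Relabel the players so that $U_1(c_0)$ is non-convex and contains a point $x^*$ with
$$v:=w_2(x^*)-w_1(x^*)\ne0.$$

*Step 1: a stable valley.* Take a segment with endpoints in $U_1(c_0)$ on which the minimum of $u_1$ is less than $c_0$. By Sard's theorem in one dimension, the restriction of $u_1$ to it has a regular value $c$ strictly between this minimum and $c_0$. We obtain a valley $[z,y]$ at level $c$ for which $\phi(\mu)=u_1(\mu y+(1-\mu)z)$ satisfies $\phi'(0)<0<\phi'(1)$.

For some $\theta\in(0,\frac12)$ we then have $\phi'<0$ on $[0,\theta]$, $\phi'>0$ on $[1-\theta,1]$, and $\phi<\phi(0)$ on $[\theta,1-\theta]$. These inequalities survive small changes of the endpoints. Hence there is $\eta>0$ such that
$$u_1(\mu y'+(1-\mu)z')<\max\{u_1(y'),u_1(z')\}\tag{1}$$
whenever $0<\mu<1$, $\|y'-y\|_\infty\le\eta$ and $\|z'-z\|_\infty\le\eta$.

*Step 2: a path and an outside option.* Put $b=u_1(x^*)-c>0$ and
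$$\gamma(r)=P_1\big((1-r)z+rx^*,\,c+rb\big),\qquad 0\le r\le1.$$
This $C^1$ curve runs from $z$ to $x^*$. Since $u_1(\gamma(r))=c+rb$,
$$w_1(\gamma(r))\cdot\gamma'(r)>0.\tag{2}$$

Let $D$ be the closed unit disc in $\mathbb R^2$, and put $\Gamma(t)=\gamma(|t|^2)$ for $t\in D$. Choose $\rho\in(0,1)$ such that $\|\Gamma(t)-z\|_\infty\le\eta$ for $|t|\le\rho$, and let $t^0=(\rho/4,0)$. As $u_1(\Gamma(t^0))>c=u_1(y)$, we can choose $\varepsilon\in(0,\eta]$ with $u_1(y+\varepsilon\mathbf 1)<u_1(\Gamma(t^0))$. Define
$$\psi(t)=\varepsilon\Big(1-\big(2|t-t^0|/\rho\big)^{2k}\Big),\qquad Y(t)=y+\psi(t)\mathbf 1.$$
For $|t|\ge\rho$ we have $2|t-t^0|/\rho\ge3/2$. We fix the integer $k\ge1$ so large that $\Gamma(t)\gg Y(t)$ for all such $t\in D$.

The function $\psi$ is a concave polynomial with unique maximiser $t^0$. It satisfies $\psi(t^0)=\varepsilon$ and $\psi(0)>0$, so
$$u_1(Y(0))>u_1(\Gamma(0)),\qquad u_1(Y(t^0))<u_1(\Gamma(t^0)).\tag{3}$$

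We claim that, for every $t\in D$, the function
$$F_t(\mu)=u_1\big(\mu Y(t)+(1-\mu)\Gamma(t)\big),\qquad\mu\in[0,1],$$
has no maximiser in $(0,1)$. There are three cases.

- If $|t|\ge\rho$, then $F_t$ is strictly decreasing.
- If $|t|<\rho$ and $\psi(t)\ge-\eta$, the claim follows from (1).
- If $|t|<\rho$ and $\psi(t)<-\eta$, put $y'=y-\eta\mathbf 1$. Then $u_1(y')<c\le u_1(\Gamma(t))$. For $0<\mu<1$, monotonicity and (1) give $F_t(\mu)\le u_1(\mu y'+(1-\mu)\Gamma(t))<F_t(0)$.

*Step 3: a game on the disc.* Let $J$ be the rotation of $\mathbb R^2$ through a right angle. For $M>0$, define a game $G_M$ in which player 1 chooses $s\in D$ or an isolated extra action $e$, and player 2 chooses $t\in D$. The team reward is
$$p(s,t)=\Gamma(s)+(Js\cdot t)\,v-M|s-t|^2\,\mathbf 1,\qquad p(e,t)=Y(t).$$
We show that some $G_M$ has no NE in Borel mixed strategies.

Suppose that every $G_M$ has one, and suppress $M$ from the notation. Player 1 plays $e$ with probability $\lambda$, and otherwise draws $s$ from a distribution $\nu$ with mean $\bar s$. Let $x$ be the expected payoff and put $\omega_i=w_i(x)$, so that $\omega_i\cdot\mathbf 1=1$.

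If a deviation of player $i$ yields $x'$, she can obtain every point of $[x,x']$ by mixing. Hence $\omega_i\cdot(x'-x)\le0$. Her strategy is therefore supported on best responses for the scalar payoff $\omega_i\cdot p$.

Up to a constant, this scalar payoff for player 2 is
$$\lambda\psi(t)+(1-\lambda)\big[(\omega_2\cdot v)\,J\bar s\cdot t-M|\bar s-t|^2\big].$$
It is strictly concave if $\lambda<1$ and equals $\psi$ if $\lambda=1$. It thus has a unique maximiser on $D$, and player 2 plays a pure action $t$. Let $N(t)$ be the normal cone of $D$: it is $\{0\}$ if $|t|<1$, and $\{\alpha t:\alpha\ge0\}$ if $|t|=1$. Optimality gives
$$\lambda\nabla\psi(t)+(1-\lambda)\big[(\omega_2\cdot v)J\bar s+q\big]\in N(t),\qquad q:=2M(\bar s-t).\tag{4}$$

Every $s$ in the support of $\nu$ maximises $f(s)-M|s-t|^2$ on $D$, where
$$f(s)=\omega_1\cdot\Gamma(s)+(\omega_1\cdot v)\,Js\cdot t.$$
(If $\lambda=1$, then $\nu$ is arbitrary and we choose it with this property.) Since $\omega_1$ is a probability vector, $|\nabla f|\le\Lambda$ on $D$ for a constant $\Lambda$ independent of $M$. Comparing $s$ with $t$ gives $M|s-t|^2\le\Lambda|s-t|$, so
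$$|s-t|\le\Lambda/M,\qquad M|s-t|^2\le\Lambda^2/M,\qquad|q|\le2\Lambda.\tag{5}$$
The first-order condition at $s$ is
$$2\big(\omega_1\cdot\gamma'(|s|^2)\big)s-(\omega_1\cdot v)Jt-2M(s-t)=\alpha(s)\,s,\tag{6}$$
where $0\le\alpha(s)\le3\Lambda$, and $\alpha(s)=0$ if $|s|<1$.

*Step 4: the limit.* Let $M\to\infty$ along a sequence on which $\lambda$, $t$, $q$ and $\int\alpha\,d\nu$ converge. From now on the symbols denote limits. By (5) and $Jt\cdot t=0$,
$$x=\lambda Y(t)+(1-\lambda)\Gamma(t),\qquad\omega_i=w_i(x),\qquad\bar s=t.$$
Integrating (6) against $\nu$ and passing to the limit gives
$$2\big(\omega_1\cdot\gamma'(|t|^2)\big)t-(\omega_1\cdot v)Jt-q\in N(t).$$
Here we use that, if $|t|<1$, then $\alpha$ vanishes on the support of $\nu$ for large $M$. Relation (4) also holds in the limit, because $N$ has a closed graph. Adding $1-\lambda$ times the last relation to (4) cancels $q$:
$$\lambda\nabla\psi(t)+(1-\lambda)\Big[2\big(\omega_1\cdot\gamma'(|t|^2)\big)t+\big((\omega_2-\omega_1)\cdot v\big)Jt\Big]\in N(t).\tag{7}$$

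In each $G_M$, player 1 could play $e$ with any probability $\mu$ and otherwise copy the pure action of player 2. Passing to the limit in these equilibrium inequalities shows that $\lambda$ maximises $F_t$. By Step 2, $\lambda\in\{0,1\}$.

- Let $\lambda=1$. By (7), $t$ maximises the concave function $\psi$ on $D$, so $t=t^0$. But $F_{t^0}(1)<F_{t^0}(0)$ by (3), a contradiction.
- Let $\lambda=0$. Then $x=\Gamma(t)$, and $t\ne0$ by (3). By (2), the vector in (7) has a positive component along $t$. It is therefore non-zero, which forces $|t|=1$ and $x=x^*$. Its component along $Jt$ is then $|v|^2\ne0$, so it does not lie in $N(t)$, a contradiction.

*Step 5: a finite game.* Fix $M$ such that $G_M$ has no NE. Let $D_1\subseteq D_2\subseteq\cdots$ be non-empty finite subsets of $D$ with dense union, and restrict $G_M$ to the action sets $D_m\cup\{e\}$ and $D_m$.

Suppose that every restriction has an NE. A subsequence of these converges weakly to a profile of $G_M$. By continuity of $p$ and the utilities, no deviation supported on one of the finite action sets is profitable against the limit. Such deviations are weakly dense, so the limit is an NE of $G_M$, a contradiction. Hence one of the finite games has no NE. ∎

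#### Multi-signal CE with team rewards

With a correlation device, it is enough to have convexity of those upper contour sets that have a conflict point on their boundary.

**Theorem 4.3.** *Let $u$ be a regular profile on $\mathbb R^d$ such that $U_i(u_i(x))$ is convex for all $i$ and all $x\in\mathcal C$. Then $u$ guarantees a multi-signal CE in team-reward games.*

*Proof.* Let $K$ be the convex hull of $p(\mathcal A)$, and let $x^0$ maximise $u_1$ on $K$. If $L_1(x^0)$ misses $\mathcal C$, then $x^0$ maximises every $u_j$ on $K$ by Lemma 4.1. Any $\sigma$ with $p(\sigma)=x^0$ is then a multi-signal CE.

Otherwise $m=u_1(x^0)$ lies in $u_1(\mathcal C)$, which is open because $\nabla u_1\ne0$. Let $c_*\in[-\infty,m)$ be the left endpoint of the component of $u_1(\mathcal C)$ containing $m$. The sets $U_1(c)$ with $c_*<c\le m$ are convex and nested, and $U=\{u_1\ge c_*\}$ is the closure of their union. Thus $T=K\cap U$ is non-empty, compact and convex.

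We check that $U_j(u_j(x))$ is convex for all $x\in T$ and all $j$.

- If $u_1(x)=c_*$, then $L_1(x)$ misses $\mathcal C$, and the set equals $U$ by Lemma 4.1.
- If $u_1(x)>c_*$, then $L_1(x)$ meets $\mathcal C$. So does $L_j(x)$, since otherwise Lemma 4.1 would give $L_j(x)=L_1(x)$. The hypothesis now applies.

Consequently, for $x\in T$,
$$u_j(x')>u_j(x)\quad\Longrightarrow\quad w_j(x)\cdot(x'-x)>0.\tag{8}$$
Indeed, for small $\theta>0$ the segment from $x$ to $x'-\theta\mathbf 1$ lies in $U_j(u_j(x))$, which gives $w_j(x)\cdot(x'-x)\ge\theta$.

For $x\in T$, let $\Phi(x)\subseteq K$ consist of the vectors $p(\sigma)$, where $\sigma$ is an ordinary correlated equilibrium of the scalar game with payoffs $w_i(x)\cdot p$. These $\sigma$ form a non-empty polytope whose defining inequalities depend continuously on $x$. Hence $\Phi$ has non-empty compact convex values and a closed graph, and is upper semicontinuous.

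We verify the remaining hypothesis of (B). If $u_1(x)>c_*$, any $y\in\Phi(x)$ works with small $\theta$. If $u_1(x)=c_*$, all players have the same weight vector $w$ at $x$. An action profile maximising $w\cdot p$ is an equilibrium of the scalar game, so its payoff $y$ lies in $\Phi(x)$. By (8), $w\cdot y\ge w\cdot x^0>w\cdot x$. Therefore $x+\theta(y-x)\in T$ for small $\theta>0$.

By (B), there are $x\in T$ and a correlated equilibrium $\sigma$ of the scalar game at $x$ with $p(\sigma)=x$. If a modification by player $j$ yields $x'$, then $w_j(x)\cdot(x'-x)\le0$. By (8), $u_j(x')\le u_j(x)$. ∎

Correlation cannot help when non-convexity and conflict occur at the same place.

**Theorem 4.4.** *Let $u$ be a regular profile on an open convex set $X$. Suppose that, for some $x\in\mathcal C$, some $u_i$ is not quasiconcave on any ball around $x$. Then there is a $2\times2$ team-reward game with no multi-signal CE.*

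*Proof.* Relabel so that $i=1$ and $w_1(x)\ne w_2(x)$. Distinct probability vectors are linearly independent. Hence there are a vector $v$, a constant $\Lambda\ge1$ and an open ball $B\subseteq X$ around $x$ on which
$$-\Lambda\le\nabla u_1\cdot v\le-1,\qquad\nabla u_2\cdot v>0.$$
Let $[z_0,z_1]\subset B$ be a valley of $u_1$ at level $c$. Let $\kappa>0$ be the minimum of $c-u_1(z_s)$ over $\frac1{4\Lambda}\le s\le1-\frac1{4\Lambda}$. Choose $0<\varepsilon<\kappa/\Lambda$ so small that the following payoffs lie in $B$.

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $z_0+\varepsilon v$ | $z_0$ |
| $a_1=1$ | $z_1$ | $z_1+\varepsilon v$ |

Suppose that $\sigma$ is a multi-signal CE. Put $\lambda=\Pr(a_1=1)$, $\ell=\min\{\lambda,1-\lambda\}$ and $m=\Pr(a_1=a_2)$. The expected payoff is $z_\lambda+\varepsilon mv$. The constant modifications of player 2 give $m\ge1-\ell\ge\frac12$, so player 1 has utility at most $u_1(z_\lambda)-\varepsilon/2$.

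Let $a$ be an action that player 1 uses with probability $\ell$. Then $\Pr(a_2=a)\le\ell+(1-m)\le2\ell$. Always playing $a$ gives player 1 at least $c-2\Lambda\varepsilon\ell$, and so
$$c-u_1(z_\lambda)+\varepsilon/2\le2\Lambda\varepsilon\ell.$$
This forces $\ell\ge1/(4\Lambda)$. The left side then exceeds $\kappa$, while the right side is at most $\Lambda\varepsilon<\kappa$, a contradiction. ∎

**Corollary 4.5.** *Let $X$ be $\mathbb R^d$ or $(0,\infty)^d$, and let the $u_i$ be regular and real-analytic. The following are equivalent.*

1. *The profile guarantees an NE in team-reward games.*
2. *It guarantees a multi-signal CE in team-reward games.*
3. *It guarantees a multi-signal CE in $2\times2$ team-reward games, for every pair of active players.*
4. *All the $u_i$ are quasiconcave, or they all induce the same ordering of $X$.*

*Proof.* The implications (1)⇒(2)⇒(3) are immediate. For (4)⇒(1), use (A) or a common maximiser over mixed profiles.

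Assume (3). If $\mathcal C=\emptyset$, the orderings agree by Lemma 4.1. On $(0,\infty)^d$ we first substitute $x_k=e^{\xi_k}$, which preserves regularity and the emptiness of $\mathcal C$.

If $\mathcal C\ne\emptyset$, some analytic map $w_i-w_j$ is not identically zero, so $\mathcal C$ is dense. By Theorem 4.4, each $u_i$ is quasiconcave near each point of $\mathcal C$, and so satisfies the Hessian condition of (C) there. The Hessian and the orthogonal projection onto $\nabla u_i(x)^\perp$ are continuous in $x$. The condition therefore holds on all of $X$, and (C) shows that $u_i$ is quasiconcave. ∎

On $(0,\infty)^2$, the utilities $x_1^2+x_2^2$ and $x_1x_2$ violate (4). This recovers both non-existence theorems of Rădulescu et al. (2020a). The second utility can be replaced by any regular analytic function that orders payoffs differently from the first, including a linear one.

#### Individual rewards

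When the players may receive different vectors, agreement between their preferences no longer protects existence.

**Theorem 4.6.** *Let the $u_i$ be continuous and non-constant on a convex set $X$. The following are equivalent.*

1. *The profile guarantees an NE in all MONFGs.*
2. *It guarantees a multi-signal CE in all MONFGs.*
3. *Every $u_i$ is quasiconcave.*

*Proof.* The implication (3)⇒(1) is due to Röpke et al. (2022), and (1)⇒(2) is immediate. For (2)⇒(3), suppose that $u_1$ has a valley $[z_0,z_1]$ at level $c$, and put $\phi(s)=u_1(z_s)$.

Take $y_0,y'$ with $u_2(y_0)<u_2(y')$, and let $y_1$ be the maximiser of $u_2$ on $[y_0,y']$ nearest to $y_0$. With $y_m=(1-m)y_0+my_1$, the function $g(m)=u_2(y_m)$ on $[0,1]$ is uniquely maximised at $1$. Choose $\theta\in(0,\frac14)$ such that
$$g(m)>g(m')\quad\text{whenever }m\ge1-\theta\text{ and }m'\le\tfrac34.\tag{9}$$
Choose $c'<c$ with $\phi<c'$ on $[\theta/2,1-\theta/2]$. Let $(\alpha_0,1-\alpha_1)$ be the component of $\{\phi<c'\}$ containing this interval. Then $0<\alpha_0,\alpha_1<\theta/2$ and $\phi(\alpha_0)=\phi(1-\alpha_1)=c'$.

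Player 1 chooses $r\in\{0,1/k,\dots,1\}$ and player 2 chooses $b\in\{0,1\}$. Their payoffs are $z_S$ and $y_m$ respectively, where
$$(S,m)=\begin{cases}\big(2\alpha_0+(1-2\alpha_0)r,\ 1-r\big)&\text{if }b=0,\\ \big((1-2\alpha_1)r,\ r\big)&\text{if }b=1.\end{cases}$$
Suppose that there is a multi-signal CE for every $k$. A weak limit point is a distribution on $[0,1]\times\{0,1\}$ against which neither player gains by switching to a constant action. Let $\mu_0,\mu_1$ be the probabilities of $b=0,1$ under it.

By choosing a constant $r$, player 1 can make $\mathbb ES$ any number in $[2\alpha_0\mu_0,\,1-2\alpha_1\mu_1]$. This interval contains $\alpha_0$ if $\mu_0\le\frac12$, and contains $1-\alpha_1$ if $\mu_1\le\frac12$. So the limit distribution has $\phi(\mathbb ES)\ge c'$, and hence $\mathbb ES\le\alpha_0$ or $\mathbb ES\ge1-\alpha_1$. Replacing $(r,b,S)$ by $(1-r,1-b,1-S)$ and exchanging $\alpha_0,\alpha_1$ swaps these cases, so assume $\mathbb ES\le\alpha_0$.

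Since $S\ge r/2$, we have $\mathbb Er<\theta$. Always playing $b=0$ would give player 2 the utility $g(1-\mathbb Er)$, so (9) forces $\mathbb Em>\frac34$. Since $\mathbb Em\le\mu_0+\mathbb Er$, we get $\mu_0>\frac12$. Then $\mathbb ES\ge2\alpha_0\mu_0>\alpha_0$, a contradiction. ∎

Finally, call the preference of player $i$ *continuous* if the set $\{(x,y):u_i(x)\ge u_i(y)\}$ is closed in $X\times X$. This holds whenever $u_i$ is continuous.

**Theorem 4.7.** *Continuous preferences guarantee a single-signal CE in all MONFGs. Conversely, let $X=\mathbb R^d$, and suppose that $x\gg y$ implies $u_i(x)>u_i(y)$ for all $i$. If some player's preference is not continuous, then some $2\times2$ MONFG has no single-signal CE.*

*Proof.* Let $B_i(\pi)$ be the set of mixed strategies supported on the maximisers of $a_i\mapsto u_i(p_i(a_i,\pi_{-i}))$. With continuous preferences, $\prod_iB_i$ has a closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point $\pi$. Conditioning the product distribution on $a_i$ leaves $\pi_{-i}$ unchanged. Hence $\pi$ is a single-signal CE.

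Now suppose that player 1's preference is not continuous. There are sequences $x^k\to x$ and $y^k\to y$ with $u_1(y^k)\ge u_1(x^k)$ and $u_1(x)>u_1(y)$. For $\theta>0$ and large $k$,
$$u_1(y+\theta\mathbf 1)>u_1(y^k)\ge u_1(x^k)>u_1(x-\theta\mathbf 1).$$
Let the actions be $a,b\in\{-1,1\}$, and set
$$p_1(1,b)=x+b\mathbf 1,\qquad p_1(-1,b)=y-b\mathbf 1,\qquad p_2(a,b)=-ab\,\mathbf 1.$$
Player 1 strictly prefers $a=1$ when the conditional mean of $b$ is non-negative, and strictly prefers $a=-1$ otherwise. For recommendations of positive probability, a single-signal CE must therefore satisfy
$$\mathbb E[ab\mid a=1]\ge0,\qquad\mathbb E[ab\mid a=-1]>0,\qquad\mathbb E[ab\mid b]\le0.$$
The third condition gives $\mathbb E[ab]\le0$, so the first two force $a=1$ almost surely. The third then forces $b=-1$ almost surely, contradicting the first. ∎

### 4.3 Additional Utility Profiles for SER Analysis

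Two examples with $n=d=2$ show that the dichotomy of Corollary 4.5 fails for general regular utilities. Put $\tau=x_1+x_2$ and $\xi=x_1-x_2$. Let $\chi(c)=\frac14\tanh(c^3)$, $\chi^+=\max\{\chi,0\}$ and $\chi^-=\min\{\chi,0\}$. These three functions are $C^1$, with derivatives in $[0,\frac34]$. Define $u_i(x)$ as the solution $c$ of
$$\tau=c+\alpha_i(c)\sqrt{1+\xi^2}+\beta(c)\cos\xi.$$
In both examples the right side has $c$-derivative at least $\frac14$ and $\xi$-derivative in $(-1,1)$. Hence $u_i$ is well defined and regular. The set $U_i(c)$ is convex exactly when the right side is convex in $\xi$.

#### 4.3.1 NE without quasiconcavity or identical preferences

Take $\alpha_1=\frac14$, $\alpha_2=\frac14+\chi^-$ and $\beta=\chi^+$. For $c>0$, the second $\xi$-derivative is negative at large multiples of $2\pi$, so neither utility is quasiconcave. For $c<0$, the players' level curves have different asymptotic slopes, so their orderings differ.

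The level curves with $c\ge0$ are shared. Thus $U_i(c)$ can meet $\mathcal C$ only if $c<0$, and these sets are convex. By Theorem 4.2, every team-reward game has an NE.

#### 4.3.2 Multi-signal CE guaranteed, NE not guaranteed

Take $\alpha_1=\chi^-$, $\alpha_2=\chi$ and $\beta=0$. Then $\mathcal C=\{\tau>0,\ \xi\ne0\}$, and both utilities are positive on $\mathcal C$. The sets $U_i(c)$ with $c\ge0$ are convex, so every team-reward game has a multi-signal CE by Theorem 4.3.

The sets $U_i(c)$ with $c<0$ are non-convex and contain $\mathcal C$. By Theorem 4.2, some team-reward game has no NE.

## 5 Conclusion and Future Work

We have characterised the regular utility profiles that guarantee Nash equilibria under SER with team rewards: preferences must be convex at and below every level where the players disagree. Multi-signal correlated equilibria are guaranteed for a strictly larger class of profiles. The two guarantees coincide for analytic utilities and for individual rewards. Single-signal equilibria need only continuous preferences.

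Several questions remain open. For multi-signal CE with team rewards and non-analytic utilities, Theorems 4.3 and 4.4 give a sufficient and a necessary condition, but no characterisation. The proof of Theorem 4.2 uses differentiability and arbitrarily low payoffs, so it does not cover non-smooth utilities or bounded payoff domains. It also gives no bound on the number of actions in the counterexample. Finally, it would be interesting to know whether similar criteria hold in multi-objective stochastic games.
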